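\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\nG}{\mathrm{NG}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\inn}{\boldsymbol{\epsilon}}
\newcommand{\lam}{\boldsymbol{\lambda}}

\begin{document}
\title{A Short Proof of the Prefix-free Rate Bound for LQG Control with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns LQG control in which part of the state is known to both the encoder and the controller, while the other $n$ coordinates are described by prefix-free codewords. Cuvelier and Tanaka showed that a uniform quantizer with shared dither, followed by a Shannon-Fano-Elias code matched to the quantizer output given the dither, exceeds the directed information rate of a Gaussian test channel by at most $2+\frac{n}{2}\log_2\frac{4\pi e}{12}$ bits per step. We give a short, self-contained proof. It uses the tiling of space by cubes and a single application of Jensen's inequality to the codeword length. No entropy, mutual information, or density of the quantizer's input or output is computed. The bound holds at every time step, with $2\pi e$ in place of $4\pi e$, the constant known for systems without side information.
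\end{abstract}

\section{Introduction}
This note revisits the discrete-time MIMO LQG problem of Cuvelier and Tanaka \cite{CT}. An encoder observes the whole state and sends a prefix-free codeword to the controller at each step. Some state coordinates, the \textit{side information} (SI), reach the controller for free. The main result of \cite{CT}, Theorem VI.3 there, compares a quantized control loop with a linear/Gaussian test channel of equal control cost. It bounds the bitrate of the former by the directed information (DI) \cite{Massey} rate of the latter plus a constant. Our aim is a simpler proof of that theorem, for the same quantizer and the same code.

Entropy coded dithered quantization was applied to SISO control in \cite{Silva} and to MIMO control in \cite{Tanaka}. The proof in \cite{CT} follows \cite{Tanaka}. It starts from the identity of Zamir and Feder \cite{ZF}, which equates the entropy of the quantizer output, given the dither, with the mutual information across an additive uniform noise channel. That information is bounded by a rate distortion function plus a channel capacity. The capacity is then estimated, the source is replaced by a Gaussian one, and data processing leads back to the DI.

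The simplest earlier argument that we know is that of Cuvelier, Tanaka, and Heath \cite[Sec.~IV]{CTH}. It is written for systems without SI, but carries over. It also starts from the Zamir-Feder identity. It then invokes the Gaussian maximum entropy theorem and identifies the resulting log-determinant with the DI rate through the Kalman filter covariances. This saves half a bit per dimension. For systems with SI, optimal test channels and lower bounds are studied in \cite{Sabag,LTK,LK}. A different scheme, which covers nonlinear plants with a gap logarithmic in the DI, appears in \cite{ACK}.

We bound the codeword length directly. The note contains the following.
\begin{enumerate}
\item A complete proof of \cite[Theorem VI.3]{CT}, at each time step and with the constant of \cite{CTH}. We keep, and prove, the standard fact that the two loops have equal second moments. The rest of the analysis of the quantized loop becomes the single inequality (\ref{eq:key}). The Zamir-Feder identity and the maximum entropy theorem are not used, nor is any rate distortion function, determinant, or Riccati recursion.
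\item A clarification of the statement. The theorem in \cite{CT} speaks of a code adapted to the probability mass function (PMF) of the quantizer output, and its proof uses the PMF \textit{given the dither}. We do likewise. The Appendix, which the proof does not need, shows that the statement can fail with the marginal PMF, even for an optimal sensor.
\end{enumerate}

The tools are classical. The uniformity of the dithered quantization error is found in \cite{Schuchman,ZF}, and the comparison of second moments in \cite{Tanaka,CT}. The tiling identity (\ref{eq:tile}) is one step in the proof of the Zamir-Feder identity (cf.\ the appendix of \cite{Tanaka}). Our use of Jensen's inequality is the one behind Gibbs' inequality and the maximum entropy theorem \cite{CoverThomas}. Model densities are evaluated on a dithered lattice in \cite{AT}. The simplification comes from applying these tools to the codeword length itself, with the innovation density of the test channel as the weight.

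\textbf{Notation}: Vectors and matrices are in boldface, $[\mathbf{x}]_i$ is the $i$th entry of $\mathbf{x}$, and $\mathbf{x}_{1:t}=(\mathbf{x}_1,\dots,\mathbf{x}_t)$. Logarithms are binary, $h$ is differential entropy, and $I$ is mutual information. The causally conditioned DI is
\begin{equation}\label{eq:DI}
I(\mathbf{p}_{1:T}\rightarrow\mathbf{q}_{1:T}\|\mathbf{r}_{1:T})=\sum_{t=1}^{T}I(\mathbf{p}_{1:t};\mathbf{q}_t|\mathbf{q}_{1:t-1},\mathbf{r}_{1:t}).
\end{equation}

\section{System model and problem formulation}
The state $\mathbf{x}_t$ consists of $\mathbf{x}^1_t\in\mathbb{R}^n$ and the SI $\mathbf{x}^2_t\in\mathbb{R}^m$. It obeys
\begin{equation}\label{eq:plant}
\mathbf{x}_{t+1}=\mathbf{A}\mathbf{x}_t+\mathbf{B}\mathbf{u}_t+\mathbf{w}_t,
\end{equation}
where the $\mathbf{w}_t\sim\mathcal{N}(\mathbf{0},\mathbf{W})$ are IID. The initial state $\mathbf{x}_1$ has finite second moments and is independent of $\{\mathbf{w}_t\}$.

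At time $t$ the encoder sees $\mathbf{x}_t$ and sends a binary codeword $\mathbf{a}_t$ of length $\ell(\mathbf{a}_t)$. The decoder sees $\mathbf{a}_t$ and $\mathbf{x}^2_t$ and chooses $\mathbf{u}_t$. Both remember the past, and they share a random dither. The communication cost and the control cost are the upper limits of the time averages of $\E[\ell(\mathbf{a}_t)]$ and of $\E[\lVert\mathbf{x}_{t+1}\rVert^2_{\mathbf{Q}}+\lVert\mathbf{u}_t\rVert^2_{\mathbf{R}}]$, respectively. The goal is a small communication cost with a control cost of at most $\gamma$.

\section{Rate Distortion Formulation}
\subsection{Three stage test channel (cf.\ \cite{CT,Sabag})}
The benchmark is a loop without quantization, whose signals carry the superscript $\G$. Its initial state is Gaussian, with the mean and covariance of $\mathbf{x}_1$. It has three stages.

I. \textbf{Sensor:} For a matrix $\mathbf{C}_1\in\mathbb{R}^{n\times n}$,
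\begin{equation}\label{eq:sensor}
\mathbf{y}_t=\mathbf{C}_1\mathbf{x}^1_t+\mathbf{v}_t,
\end{equation}
where the $\mathbf{v}_t\sim\mathcal{N}(\mathbf{0},\mathbf{I})$ are IID and independent of the initial state and the plant noise.

II. \textbf{Kalman filter:} The filter forms the linear minimum mean squared error (LMMSE) estimates $\tilde{\mathbf{x}}^1_t$ of $\mathbf{x}^1_t$ from $(\mathbf{x}^2_{1:t},\mathbf{y}_{1:t-1})$ and $\hat{\mathbf{x}}_t$ of $\mathbf{x}_t$ from $(\mathbf{x}^2_{1:t},\mathbf{y}_{1:t})$.

III. \textbf{Controller:} For a gain $\mathbf{K}$, the input is $\mathbf{u}_t=\mathbf{K}\hat{\mathbf{x}}_t$.

Thus there are deterministic affine maps $\Phi_t$ and $\Gamma_t$ with
\begin{equation}\label{eq:affine}
\tilde{\mathbf{x}}^1_t=\Phi_t(\mathbf{x}^2_{1:t},\mathbf{y}_{1:t-1}),\qquad
\mathbf{u}_t=\Gamma_t(\mathbf{x}^2_{1:t},\mathbf{y}_{1:t}),
\end{equation}
and all signals are jointly Gaussian. In \cite{CT}, $\mathbf{K}$ is the certainty equivalence gain and $\mathbf{C}_1$ minimizes the DI rate subject to the bound $\gamma$ on the control cost. Here both may be arbitrary.

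\subsection{The rate cost in terms of the innovation}
Let $\inn_t=\mathbf{y}_t-\mathbf{C}_1\tilde{\mathbf{x}}^1_t$. In the test channel, $\inn^{\G}_t$ is uncorrelated with $(\mathbf{x}^{2,\G}_{1:t},\mathbf{y}^{\G}_{1:t-1})$, and hence independent of it. Its covariance is at least $\mathbf{I}$, so it has a Gaussian density $g_t$, and $\log g_t$ is a quadratic polynomial. Also, $\mathbf{v}_t$ is independent of $(\mathbf{x}^{\G}_{1:t},\mathbf{y}^{\G}_{1:t-1})$. The $t$th term of $I(\mathbf{x}^{\G}_{1:T}\rightarrow\mathbf{y}^{\G}_{1:T}\|\mathbf{x}^{2,\G}_{1:T})$ is therefore
\begin{align}
I_t&=h(\mathbf{y}^{\G}_t|\mathbf{y}^{\G}_{1:t-1},\mathbf{x}^{2,\G}_{1:t})-h(\mathbf{y}^{\G}_t|\mathbf{y}^{\G}_{1:t-1},\mathbf{x}^{\G}_{1:t})\nonumber\\
&=-\E[\log g_t(\inn^{\G}_t)]-\frac{n}{2}\log 2\pi e.\label{eq:It}
\end{align}

\section{Quantization and Prefix Free Coding}\label{sec:achieve}
We now describe the quantized loop of \cite[Sec.~VI]{CT}, marked $\nG$ where a distinction is needed. Put $\Delta=2\sqrt{3}$, $\Lambda=\Delta\mathbb{Z}^n$, and $\mathcal{U}=[-\frac{\Delta}{2},\frac{\Delta}{2})^n$. Let $\mathbf{q}_\Delta(\mathbf{z})$ be the unique $\lam\in\Lambda$ with $\mathbf{z}-\lam\in\mathcal{U}$. The dithers $\mathbf{d}_t$ are IID, uniform on $\mathcal{U}$, and independent of $(\mathbf{x}_1,\{\mathbf{w}_t\})$. The encoder computes
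\[
\mathbf{z}_t=\mathbf{C}_1(\mathbf{x}^1_t-\tilde{\mathbf{x}}^1_t),\qquad
\tilde{\mathbf{z}}_t=\mathbf{q}_\Delta(\mathbf{z}_t+\mathbf{d}_t),
\]
and conveys $\tilde{\mathbf{z}}_t$ losslessly. Both ends form the measurement $\mathbf{y}_t=\tilde{\mathbf{z}}_t-\mathbf{d}_t+\mathbf{C}_1\tilde{\mathbf{x}}^1_t$ (written $\overline{\mathbf{y}}^{\nG}_t$ in \cite{CT}) and run the filter and controller (\ref{eq:affine}). The innovation is then $\inn^{\nG}_t=\tilde{\mathbf{z}}_t-\mathbf{d}_t$.

Let $p_t(\lam|\mathbf{d})=\mathbb{P}(\tilde{\mathbf{z}}_t=\lam\mid\mathbf{d}_t=\mathbf{d})$. The codeword $\mathbf{a}_t$ is taken from the Shannon-Fano-Elias (SFE) code for $p_t(\cdot|\mathbf{d}_t)$. This is a prefix-free code that gives a symbol of probability $p>0$ a word of length $\lceil\log(1/p)\rceil+1$ \cite[Sec.~5.9]{CoverThomas}. Hence, almost surely,
\begin{equation}\label{eq:SFE}
2^{\ell(\mathbf{a}_t)}\le 4/p_t(\tilde{\mathbf{z}}_t|\mathbf{d}_t).
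\end{equation}

The cubes $\lam-\mathcal{U}$, $\lam\in\Lambda$, tile $\mathbb{R}^n$, and $\lam-\mathbf{d}_t$ is uniform on $\lam-\mathcal{U}$. So for every Borel function $f\ge0$,
\begin{equation}\label{eq:tile}
\E\Big[\sum_{\lam\in\Lambda}f(\lam-\mathbf{d}_t)\Big]=\Delta^{-n}\int_{\mathbb{R}^n}f.
\end{equation}
We use this twice. An indicator function gives the second moments, and $f=g_t$ gives the rate.

\begin{lemma}[cf.\ \cite{Tanaka,CT}]\label{lem:moments}
The process $\{(\mathbf{x}_t,\mathbf{y}_t,\mathbf{u}_t,\inn_t)\}$ has the same first and second moments in the two loops.
\end{lemma}
\begin{proof}
Let $\mathbf{n}_t=\tilde{\mathbf{z}}_t-\mathbf{d}_t-\mathbf{z}_t\in-\mathcal{U}$. Condition on $(\mathbf{x}_1,\{\mathbf{w}_s\},\mathbf{d}_{1:t-1})$. This fixes $\mathbf{z}_t$ and $\mathbf{n}_{1:t-1}$, and leaves $\mathbf{d}_t$ uniform. For a Borel set $\mathcal{E}\subseteq-\mathcal{U}$,
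\[
1_{\mathcal{E}}(\mathbf{n}_t)=\sum_{\lam\in\Lambda}1_{\mathcal{E}}(\lam-\mathbf{d}_t-\mathbf{z}_t),
\]
since only $\lam=\tilde{\mathbf{z}}_t$ can contribute. By (\ref{eq:tile}), the conditional probability that $\mathbf{n}_t\in\mathcal{E}$ is $\Delta^{-n}\operatorname{vol}(\mathcal{E})$. Thus the $\mathbf{n}_t$ are IID, uniform on $-\mathcal{U}$, and independent of $(\mathbf{x}_1,\{\mathbf{w}_s\})$. They have mean $\mathbf{0}$ and covariance $\frac{\Delta^2}{12}\mathbf{I}=\mathbf{I}$.

The quantized loop obeys (\ref{eq:plant}), (\ref{eq:sensor}), and (\ref{eq:affine}) with $\mathbf{n}_t$ in place of $\mathbf{v}_t$. The signals of the two loops are therefore the same affine functions of the initial state and the noises, whose joint first and second moments agree.
\end{proof}

LMMSE estimators depend only on these moments. So the filter also computes the LMMSE estimates in the quantized loop, as \cite{CT} specifies. We can now prove the main result. Let $k=2+\frac{n}{2}\log\frac{4\pi e}{12}$.

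\begin{theorem}\label{th:main}
Fix any $\mathbf{C}_1$ and $\mathbf{K}$, and encode each $\tilde{\mathbf{z}}_t$ with the SFE code for its PMF given $\mathbf{d}_t$. Then the quantized loop has the control cost of the test channel, and for every $t$,
\begin{equation}\label{eq:step}
\E[\ell(\mathbf{a}_t)]\le I_t+2+\frac{n}{2}\log\frac{2\pi e}{12}.
\end{equation}
In particular, as asserted in \cite[Theorem VI.3]{CT},
\begin{multline}\label{eq:main}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\ell(\mathbf{a}_t)]\\
\le\limsup_{T\to\infty}\frac1T I(\mathbf{x}^{\G}_{1:T}\rightarrow\mathbf{y}^{\G}_{1:T}\|\mathbf{x}^{2,\G}_{1:T})+k.
\end{multline}
\end{theorem}
\begin{proof}
The control cost is quadratic, so the first claim follows from Lemma \ref{lem:moments}. For the rate, apply (\ref{eq:SFE}) and average over $\tilde{\mathbf{z}}_t$ given $\mathbf{d}_t$. The unknown PMF cancels, and (\ref{eq:tile}) gives
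\begin{equation}\label{eq:key}
\E\big[2^{\ell(\mathbf{a}_t)}g_t(\inn^{\nG}_t)\big]\le4\,\E\Big[\sum_{\lam\in\Lambda}g_t(\lam-\mathbf{d}_t)\Big]=\frac{4}{\Delta^{n}}.
\end{equation}
Take logarithms. By Jensen's inequality and $\Delta^2=12$,
\[
\E[\ell(\mathbf{a}_t)]+\E[\log g_t(\inn^{\nG}_t)]\le2-\frac n2\log12.
\]
Since $\log g_t$ is quadratic, Lemma \ref{lem:moments} shows that the second expectation is finite and equals $\E[\log g_t(\inn^{\G}_t)]$. By (\ref{eq:It}), this is $-I_t-\frac n2\log2\pi e$, which proves (\ref{eq:step}). Averaging over $t$ gives (\ref{eq:main}), with $n/2$ bits to spare.
\end{proof}

For the optimal $\mathbf{C}_1$ and $\mathbf{K}$ of \cite{CT}, the quantized loop thus has control cost at most $\gamma$, and its bitrate exceeds the minimum DI rate by at most $2+0.255n$ bits.

\begin{thebibliography}{99}
\bibitem{CT} T. C. Cuvelier and T. Tanaka, ``Rate of prefix-free codes in LQG control systems with side information,'' in \emph{Proc. CISS}, 2021. arXiv:2101.09329.
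\bibitem{Massey} J. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990.
\bibitem{Silva} E. I. Silva, M. S. Derpich, and J. {\O}stergaard, ``A framework for control system design subject to average data-rate constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, 2011.
\bibitem{Tanaka} T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, ``Rate of prefix-free codes in LQG control systems,'' in \emph{Proc. IEEE ISIT}, 2016. arXiv:1604.01227.
\bibitem{ZF} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.
\bibitem{CTH} T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., ``Time-invariant prefix coding for LQG control,'' arXiv:2204.00588, 2022.
\bibitem{Sabag} O. Sabag, P. Tian, V. Kostina, and B. Hassibi, ``The minimal directed information needed to improve the LQG cost,'' in \emph{Proc. IEEE CDC}, 2020.
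\bibitem{LTK} S. Li, T. Tanaka, and H. Kim, ``Rate lower bounds for multi-sensor networked control and their application to decoder side information,'' arXiv:2607.04172, 2026.
\bibitem{LK} S. Li and H. Kim, ``Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources,'' arXiv:2608.26917, 2026.
\bibitem{ACK} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{Schuchman} L. Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, vol.~12, no.~4, 1964.
\bibitem{CoverThomas} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{AT} E. Agustsson and L. Theis, ``Universally quantized neural compression,'' arXiv:2006.09952, 2020.
\end{thebibliography}

\appendix[Why the PMF is conditioned on the dither]
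Nothing above depends on this appendix. We exhibit a plant and an optimal sensor for which (\ref{eq:main}) fails when the code is built from the marginal PMF of $\tilde{\mathbf{z}}_t$.

Let $n\ge3$, $m=1$, $\mathbf{B}=\mathbf{R}=\mathbf{I}$, and $\mathbf{W}=\operatorname{diag}(\omega_1,\omega_2,1,\dots,1)\succ0$. Define
\begin{align*}
\mathbf{A}\mathbf{x}&=(0,[\mathbf{x}]_1,[\mathbf{x}]_2,0,\dots,0)^{\T},\\
\mathbf{C}_1\mathbf{x}^1&=([\mathbf{x}]_1,\tfrac32[\mathbf{x}]_2,\dots,\tfrac32[\mathbf{x}]_2)^{\T}.
\end{align*}

\textit{The sensor is optimal for some $\mathbf{Q}$ and $\gamma$.} Let $\mathbf{A}_{11}$ and $\mathbf{W}_{11}$ be the leading $n\times n$ blocks of $\mathbf{A}$ and $\mathbf{W}$. For this plant, the design problem \cite[(30)]{CT} is to minimize the DI rate $\frac12\log(\det\tilde{\mathbf{P}}/\det\hat{\mathbf{P}})$ over sensors $\mathbf{C}$, subject to
\begin{gather*}
\hat{\mathbf{P}}^{-1}=\tilde{\mathbf{P}}^{-1}+\mathbf{C}^{\T}\mathbf{C},\qquad
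\tilde{\mathbf{P}}=\mathbf{W}_{11}+\mathbf{A}_{11}\hat{\mathbf{P}}\mathbf{A}_{11}^{\T}\succ0,\\
\operatorname{Tr}(\boldsymbol{\Theta}\hat{\mathbf{P}})+\operatorname{Tr}(\mathbf{S}\mathbf{W})\le\gamma.
\end{gather*}
Here $\mathbf{S}$ is the stabilizing solution of $\mathbf{S}=\mathbf{Q}+\mathbf{A}^{\T}\mathbf{S}(\mathbf{S}+\mathbf{I})^{-1}\mathbf{A}$, and $\boldsymbol{\Theta}$ is the leading $n\times n$ block of $\mathbf{A}^{\T}\mathbf{S}^2(\mathbf{S}+\mathbf{I})^{-1}\mathbf{A}$. Every diagonal $\mathbf{S}\succeq\mathbf{I}$ solves this equation for some $\mathbf{Q}\succ0$. It is stabilizing because the closed-loop matrix $(\mathbf{S}+\mathbf{I})^{-1}\mathbf{A}$ is nilpotent. We can therefore obtain $\boldsymbol{\Theta}=\operatorname{diag}(\theta_1,\theta_2,0,\dots,0)$ with any positive ratio $\theta_1/\theta_2$.

Let $\rho_1,\rho_2$ be the first two diagonal entries of $\hat{\mathbf{P}}$. The leading $2\times2$ block of $\tilde{\mathbf{P}}$ is $\operatorname{diag}(\omega_1,\omega_2+\rho_1)$, and that of $\hat{\mathbf{P}}$ has determinant at most $\rho_1\rho_2$. Since $\hat{\mathbf{P}}\preceq\tilde{\mathbf{P}}$ and Schur complements are monotone, the objective is at least
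\[
\varphi(\rho_1,\rho_2)=\frac12\log\frac{\omega_1(\omega_2+\rho_1)}{\rho_1\rho_2}.
\]
For $\mathbf{C}=\mathbf{C}_1$, both matrices are diagonal and equality holds, with
\[
\rho_1^*=\frac{\omega_1}{1+\omega_1},\qquad
\frac1{\rho_2^*}=\frac1{\omega_2+\rho_1^*}+\frac94(n-1).
\]
The function $\varphi$ is convex and has negative partial derivatives. Take $(\theta_1,\theta_2)$ proportional to $-\nabla\varphi(\rho_1^*,\rho_2^*)$, and choose $\gamma$ so that the cost constraint is tight at this point. By convexity, $\mathbf{C}_1$ is then optimal. For fixed $\omega_1,\omega_2$, its DI rate is $\varphi(\rho_1^*,\rho_2^*)=O(\log n)$. So the right side of (\ref{eq:main}) is at most $0.755n+O(\log n)$.

\textit{The marginal entropy is larger.} For $t\ge3$, the prediction error of $[\mathbf{x}_{t-1}]_1$ is $[\mathbf{w}_{t-2}]_1$. The filter corrects it using only the first measurement, with gain $\rho_1^*$. Hence the last $n-1$ entries of $\mathbf{z}_t$ all equal $\frac32\xi_t$, where
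\[
\xi_t=(1-\rho_1^*)[\mathbf{w}_{t-2}]_1-\rho_1^*[\mathbf{n}_{t-1}]_1+[\mathbf{w}_{t-1}]_2.
\]
The law of $\xi_t$ depends on neither $t$ nor $n$. It tends to the uniform law on $[-\frac\Delta2,\frac\Delta2]$ as $\omega_1\to\infty$ and $\omega_2\to0$.

Let $\eta$ be the binary entropy function, extended with period one. It is even, bounded, and continuous. Given $\mathbf{z}_t$, the entries of $\tilde{\mathbf{z}}_t$ are independent. The $i$th is $[\mathbf{z}_t]_i$ rounded up with probability equal to the fractional part of $[\mathbf{z}_t]_i/\Delta$, and rounded down otherwise. Writing $H$ for discrete entropy, we get
\[
H(\tilde{\mathbf{z}}_t)\ge H(\tilde{\mathbf{z}}_t|\mathbf{z}_t)\ge(n-1)\,\E\Big[\eta\Big(\frac{3\xi_t}{2\Delta}\Big)\Big].
\]
In the limit above, the expectation tends to
\[
\frac43\int_0^{3/4}\eta=\frac12\log e+\frac38\log\frac43-\frac1{12}>0.793.
\]
Fix $\omega_1,\omega_2$ for which the expectation exceeds $0.79$. A prefix-free code for the marginal PMF has $\E[\ell(\mathbf{a}_t)]\ge H(\tilde{\mathbf{z}}_t)\ge0.79(n-1)$ for all $t\ge3$. This violates (\ref{eq:main}) for large $n$.

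\end{document}
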